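# $f$-Divergence Regularized RLHF: One Sampler for Many Divergences and Instance-wise Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for $f$-divergence regularized Reinforcement Learning from Human Feedback (RLHF) build their sampling policies from $f$ and the regularization strength. Both must therefore be fixed before any preference is collected. We ask whether the sampler needs to know them. It does not when $f'$ is concave, which covers reverse and forward KL, Jensen–Shannon, chi-squared and their mixtures. Sampling responses in inverse proportion to their estimated rank gives one dataset that serves all such divergences and all strengths at once. The guarantee holds at every sample size, needs no eluder dimension or coverage assumption, and is an explicit functional of the true reward. We prove a local lower bound at every instance, against learners that know $f$. It matches up to logarithmic factors and a constant widening of the reward range. For arbitrary convex $f$, a sampler built from secants of $(f')^{-1}$ attains the same rate, while ignoring $f$ can cost a polynomial factor.

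## 1 Introduction

RLHF fine-tunes a language model on pairwise preferences while penalizing its divergence from a reference policy. For the reverse KL penalty, fast rates are known online under a bounded eluder dimension (Zhao et al., 2025a) and offline under coverage (Zhao et al., 2025b).

Wu et al. (2026) extended the online theory to general $f$-divergences. With $h=(f')^{-1}$, the optimal policy for a reward $r$ is $\pi_0h(\eta(r-\lambda))$. Their first algorithm samples this policy under an optimistic reward. Their second samples the *derivative policy* $\pi'\propto\pi_0h'(\eta(r-\lambda))$, which favors responses whose probability is sensitive to reward error. It has an asymptotic $O(1/T)$ suboptimality gap.

Both samplers depend on $(f,\eta)$. Yet these are hyperparameters, and one would like to tune them after paying for the labels. This raises a question: **how much does the sampler need to know about the divergence?** To answer it, we must also determine what a sampler that knows $f$ can achieve in finite time. Our contributions are the following.

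- **An instance-wise rate.** We define an explicit rate $\mathcal E_{f,\eta}$ from the secants of $h$ at the true reward. It gives upper and local lower bounds for every convex $f$ (Theorems 4.1 and 5.1). The derivative of $h$ accounts only for its smallest scale.

- **One sampler for many divergences.** *Rank-based exploration* uses neither $f$ nor $\eta$. It attains this rate, up to logarithmic factors independent of $T$, simultaneously for all $\eta$ and all $f$ with concave $f'$ (Theorem 3.1). Even for reverse KL, this can improve the eluder and coverage bounds by nearly the number of responses.

- **Two separations.** Derivative-based exploration can need $\Omega(e^\eta)$ comparisons where a constant number suffices (Proposition 5.3). Without concavity, every sampler that ignores $f$ can lose a polynomial factor (Proposition 5.4).

## 2 $f$-divergence Regularized RLHF

Prompts are drawn independently from a distribution $\rho$ on a finite set $\mathcal X$, whose size never enters our bounds. There are $K\ge2$ responses. The known reference policy satisfies $0<\pi_{\min}\le\pi_0(a|x)\le\pi_{\max}$. In each round the learner sees a prompt, selects two responses and observes a preference.

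**Definition 2.1 (Bradley–Terry model).** The response $a^1$ is preferred to $a^2$ with probability $\sigma(r^*(x,a^1)-r^*(x,a^2))$, where $\sigma$ is the sigmoid.

**Assumption 2.2.** The reward $r^*$ belongs to a known class $\mathcal R$ of $N$ functions with values in $[0,1]$.

### 2.1 Learning Objective

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and set $f(0)=f(0+)$. Subtracting a multiple of $z-1$, we assume $0\in\partial f(1)$. We require neither smoothness nor strict convexity, so $f\equiv0$ is allowed. For $\eta>0$, let
$$
J_f(\pi)=\mathbb E_{x\sim\rho}\Big[\mathbb E_{a\sim\pi}r^*(x,a)-\eta^{-1}\mathbb E_{a\sim\pi_0}f\Big(\frac{\pi(a|x)}{\pi_0(a|x)}\Big)\Big],
\qquad
\mathrm{SubOpt}_f(\pi)=\max J_f-J_f(\pi).
$$
After $T$ rounds the learner outputs a policy and is charged its suboptimality gap.

### 2.2 The Optimal Policy and Its Sensitivity

Fix a prompt and drop it from the notation. Let
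$$h(u)=\sup\{z>0:f'(z)\le u\}\in[0,\infty],$$
where $f'$ is the right derivative and $\sup\emptyset=0$. Write $h(u-)$ for the left limit. By the KKT conditions, each $r\in[0,1]^K$ has an optimal policy $\pi_r$ and a multiplier $\lambda_r\in[0,1]$ such that
$$
h(\eta u_a-)\le\frac{\pi_r(a)}{\pi_0(a)}\le h(\eta u_a),\qquad u_a:=r(a)-\lambda_r. \tag{1}
$$
If this pair is not unique, fix any choice. For a scale $s>0$, put
$$
U_a(s)=\pi_0(a)\,h(\eta(u_a+s))-\pi_r(a),\qquad
D_a(s)=\pi_r(a)-\pi_0(a)\,h(\eta(u_a-s)-).
$$
These are the masses that $a$ can gain and lose when $u_a$ moves by $s$. No density ratio in (1) exceeds $h(\eta)$, so we define the *secant weight*
$$
\nu_a(s)=\min\{U_a(s)+D_a(s),\ \pi_0(a)h(\eta)\}.
$$
Mass gained by one response must be lost by another. The total mass that can move is therefore
$$
W(s)=\max\Big\{\sum_{a\ne b}\phi_{ab}\ :\ \phi\ge0,\ \sum_b\phi_{ab}\le U_a(s),\ \sum_a\phi_{ab}\le D_b(s)\Big\}\le1.
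$$
Finally, let $S(s)=\sum_a\min\{W(s),\nu_a(s)\}$. The ratio $S/W$ is the effective number of responses competing for that mass.

**Definition 2.3 (Instance-wise rate).** Let $W_x,S_x$ be these functions at the true reward $r^*(x,\cdot)$. Define
$$
G_x(\gamma)=\sup\{sW_x(s):0<s\le4,\ S_x(s)>\gamma s\},
$$
$$
\mathcal E_{f,\eta}(\varepsilon)=\inf_{\gamma>0}\big\{\gamma\varepsilon+\mathbb E_{x\sim\rho}G_x(\gamma)\big\},
\qquad
\Gamma_{f,\eta}=\max_x\sup_{0<s\le4}\frac{S_x(s)}s.
$$

We often omit the subscripts. The definition gives $\mathcal E(\varepsilon)\le\Gamma\varepsilon$, and $\mathcal E(b\varepsilon)\le b\,\mathcal E(\varepsilon)$ for $b\ge1$. Neither quantity depends on $\mathcal R$. Section 6 gives examples.

**Other notations.** The letters $c,C$ denote positive absolute constants. Powers of two include negative powers.

## 3 Rank-based Exploration

### 3.1 Algorithm Design

Define the rank of a response under a reward $r$ by
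$$
\mathrm{rk}_r(a|x)=\sum_{b:\ r(x,b)\ge r(x,a)}\min\Big\{1,\frac{\pi_0(b|x)}{\pi_0(a|x)}\Big\}.
$$
For uniform $\pi_0$, this is the usual rank. In general, a better response counts only fractionally if the reference policy finds it less likely.

> **Algorithm 1: Rank-based exploration**
>
> **Input:** $\pi_0$ and $\mathcal R$.
>
> For $t=1,\dots,T$:
> 1. Set $r_t=\sum_{r\in\mathcal R}p_t(r)\,r$, where $p_t(r)\propto\exp(-e^{-1}\sum_{i<t}\ell_i(r))$.
> 2. Observe $x_t$. Draw two responses independently from $\mu_t(a|x_t)\propto1/\mathrm{rk}_{r_t}(a|x_t)$.
> 3. Observe the winner $a_t^w$ and loser $a_t^l$. Set $\ell_t(r)=-\log\sigma(r(x_t,a_t^w)-r(x_t,a_t^l))$.
>
> **Output:** for any $(f,\eta)$ chosen afterwards, $\hat\pi_{f,\eta}=\frac1T\sum_{t\le T}\pi_{r_t}$.

### 3.2 Theoretical Analysis

Let $\Lambda=2(1+\log K)(1+\log_2(\pi_{\max}/\pi_{\min}))$.

**Theorem 3.1.** *Under Assumption 2.2, with probability at least $1-\delta$, the following holds simultaneously for all $T\ge1$, all $\eta>0$ and all $f$ with concave $f'$:*
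$$
\mathrm{SubOpt}_f(\hat\pi_{f,\eta})
\le\mathcal E_{f,\eta}\Big(\frac{C\Lambda\log(N/\delta)}T\Big)
\le\frac{C\,\Gamma_{f,\eta}\,\Lambda\log(N/\delta)}T.
$$

**Remark 3.2.** The theorem covers every divergence in Table 1 of Wu et al. (2026) except total variation, and both divergences in their experiments. Their constants $\mathcal C$ and $\mathcal M$ are maxima over the convex hull of $\mathcal R$, whereas $\Gamma$ is evaluated at $r^*$ alone. There is no burn-in, and $(f,\eta)$ may be chosen using the data.

**Remark 3.3.** For uniform $\pi_0$, Step 2 can be replaced by best-of-$n$ sampling with $n$ a uniformly random power of two in $[1,K]$. Indeed, for $K/(2i)<n\le K/i$, best-of-$n$ returns the $i$-th best response with probability at least $(n/K)(1-i/K)^{n-1}\ge1/(2ei)$. The proof uses only such a lower bound.

**Proof sketch.** We write $\pi_{r^*}-\pi_{r_t}$ as a flow between responses and group the flow by the size of the reward error behind it. Errors of size $s$ are detected by sampling in proportion to the capped secant weights at scale $s$. Most responses drawn in this way have small error, which lets us bound the normalizer of these weights at $r^*$ instead of $r_t$.

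When $f'$ is concave, all secant weights are monotone in the reward, so the inverse rank dominates them all. Online regression then bounds the total squared error. Appendices B and C give the full proof. ∎

## 4 Secant-based Exploration

### 4.1 Sampling Scheme

Without concavity, the sensitive responses may lie anywhere in the ranking. We then use the secant weights directly. For an estimate $r$, a scale $s$ and a cap $\kappa$, define
$$
q_{s,\kappa}(a)=\frac{\min\{\kappa,\nu_a(s)\}}{\sum_b\min\{\kappa,\nu_b(s)\}}, \tag{2}
$$
with $q_{s,\kappa}=\pi_0$ if the denominator vanishes. If $h$ has a positive derivative at the points $\eta u_a$, then
$$\frac{\nu_a(s)}{2\eta s}\to\pi_0(a)h'(\eta u_a)\qquad(s\to0).$$
Thus the derivative policy is the small-scale limit of (2).

> **Algorithm 2: Secant-based exploration**
>
> Given $f,\eta,T$, run Algorithm 1 with a different $\mu_t$: the uniform mixture of the $q_{s,\kappa}$, computed at $r_t$, over all powers of two $s\in[T^{-2},2]$ and $\kappa\in[T^{-2},1]$.

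### 4.2 Theoretical Analysis

**Theorem 4.1.** *Under Assumption 2.2, for every convex $f$, every $\eta>0$ and $T\ge2$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$
\mathrm{SubOpt}_f(\hat\pi_{f,\eta})\le
\mathcal E_{f,\eta}\Big(\frac{C\log^2T\,\log(N/\delta)}T\Big)+\frac{12}{T^2}.
$$

The proof, in Appendix C, is that of Theorem 3.1 without the comparison to ranks.

## 5 Lower Bounds

To *split* a prompt is to replace it by finitely many copies with the same $\pi_0$, the same $r^*$ and the same total probability. Splitting leaves $\mathcal E$ unchanged. Write $\mathbb P_r$ for the law of the interaction when the reward is $r$.

**Theorem 5.1.** *Fix any convex $f$, any $\eta,\rho,\pi_0$, any $r^*$ with values in $[0,1]$, any $T\ge1$ and any $N>2K$. After splitting prompts, there is a class $\mathcal R\ni r^*$ of at most $N$ rewards with values in $[-12,13]$ that has the following property. For every algorithm, some $r\in\mathcal R$ satisfies*
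$$
\mathrm{KL}(\mathbb P_{r^*}\|\mathbb P_r)\le\log N
\qquad\text{and}\qquad
\mathbb E_r[\mathrm{SubOpt}_f]\ge c\,\mathcal E_{f,\eta}\Big(\frac{\log N}{T\log K}\Big).
$$
*Here the suboptimality is measured under $r$, and $\mathcal E$ is evaluated at $r^*$.*

The algorithm may know $f,\eta,T,\rho,\mathcal R$ and $r^*$, and may output any policy. The first condition makes the bound local: under the algorithm's own sampling, $r$ lies within the usual confidence radius of $r^*$.

**Proof sketch.** At scale $s$, we find about $S/W$ disjoint groups of responses, each able to exchange mass $W/4$ with the rest. We shift one hidden group by $\pm3s$. Missing the sign costs about $sW$, while a comparison reveals about $s^2W/S$ nats on average. Appendix D gives the full proof. ∎

The class in Theorem 5.1 has a wider range than Assumption 2.2 allows. Often this affects only the constant in the upper bound.

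**Proposition 5.2.** *Suppose that $f'$ is concave, $h(\eta)\ge2$, and*
$$\min\{h(101\eta),1/\pi_{\min}\}\le A\,h(\eta)\quad\text{for some }A\ge1.$$
*Let $r^*$ take values in $[0,1]$ and let $\mathcal R\ni r^*$ take values in $[-12,13]$. With a smaller absolute learning rate in Step 1, Algorithm 1 has suboptimality at most $CA\,\mathcal E_{f,\eta}(\Lambda\log(N/\delta)/T)$ with probability at least $1-\delta$.*

For $\eta\ge3$, the condition holds with an absolute $A$ for chi-squared, chi-squared mixed KL, forward KL, Jensen–Shannon and $f\equiv0$. In the first two cases $h$ grows linearly, and in the others $h(\eta)=\infty$. For reverse KL it holds when $\eta\ge\log(1/\pi_{\min})$. In all these cases, the two bounds differ by a factor $O(\Lambda\log K)$ at constant confidence.

The next result shows that the smallest scale alone is insufficient.

**Proposition 5.3.** *Let $f$ be reverse KL or chi-squared mixed KL, and let $\eta\ge8$. There is a problem with one prompt, $K=4$ and $N=2$ on which derivative-based exploration (Wu et al., 2026, Algorithm 2) has worst-case expected suboptimality at least $1/8$ for all $T\le ce^\eta$. This holds for any choice of its estimates in $\mathcal R$ and of its final policy. On the same problem, our Algorithm 1 achieves $O(\sqrt{\log(2/\delta)/T})$ for every $\eta$.*

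This is consistent with their guarantee, which is asymptotic in $T$. Finally, concavity cannot simply be dropped from Theorem 3.1.

**Proposition 5.4.** *For even $K$ and $T\ge K^3$, there is a class of $K$ rewards in $[0,1]$, with one prompt and uniform $\pi_0$, that has the following property. If the sampling rule does not depend on $f$, then for $\eta=1/2$, some convex $f$ and some true reward in the class,*
$$\mathbb E[\mathrm{SubOpt}_f]\ge c\sqrt K\,\mathcal E_{f,\eta}(1/T).$$
*The output policy may depend on $f$.*

These propositions are proved in Appendix E.

## 6 Generic vs. Specific Function $f$

The following bounds are proved in Appendix F. Write $\mathrm{gap}_x(a)=\max_br^*(x,b)-r^*(x,a)$.

- For every convex $f$, we have $\mathcal E(\varepsilon)\le2\sqrt{\min\{K,h(\eta)\}\,\varepsilon}$.

- If $f''\ge\alpha>0$, then $\Gamma\le2\eta/\alpha$. Up to logarithms, this recovers the offline rate of Zhao et al. (2025b).

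- If $h'/h\le\mathcal C$ on $\mathbb R$, then
$$
\Gamma\le3\eta\,\mathcal C\,\max_x\sum_a\frac1{\max\{1,\log(1/\pi_{r^*}(a|x))\}}. \tag{3}
$$
One may take $\mathcal C=1$ for reverse KL, chi-squared mixed KL and $z\log z-\log z$.

- For reverse KL with uniform $\pi_0$, we have $\Gamma\le3\max_x\sum_a\min\{\eta,1/\mathrm{gap}_x(a)\}$.

- For $f\equiv0$, we have $\Gamma\le\max_x\max_{i\ge2}i/\mathrm{gap}_{x,(i)}$, where the gaps are sorted increasingly.

For a concrete comparison, take reverse KL with uniform $\pi_0$ and $\eta\ge K$. Suppose each prompt has two best responses, and all others have gap at least $1/2$. The single-policy coverage coefficient is of order $K$. The eluder dimension is at least of that order when the class can vary each response separately. Bounds based on either quantity are therefore of order at least $\eta K\log N/T$. Theorem 3.1 gives $O(\eta\log K\log N/T)$, with a sampler that does not know $\eta$.

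## 7 Related Works

**Regularized RLHF.** The closest work is Wu et al. (2026). The idea of sampling by the sensitivity of $h$ is theirs, and extends the KL sampler of Feng et al. (2025). For reverse KL, Ji et al. (2026) study minimax regret in multi-armed bandits. Wang et al. (2026) remove the eluder dimension for greedy sampling, using the bounded density ratios of Gibbs policies. Lee et al. (2026) treat strongly convex regularizers under feature diversity. Han et al. (2026) and Du et al. (2026) derive trace-optimal comparison designs for parametric models with a fixed KL objective. We know of no earlier finite-sample, instance-wise upper and lower bounds for general $f$, or of a sampler shown to attain them for many divergences at once.

**Bandit exploration.** The reduction to online regression through a per-prompt inequality follows Foster and Rakhlin (2020). The form of $\mathcal E$ is modeled on the decision-estimation coefficient (Foster et al., 2021, 2023). Bounds based on that coefficient take a supremum over reference models, whereas Lemma B.1 is evaluated at the truth.

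Inverse-rank allocations come from unregularized best-arm identification: see Audibert et al. (2010) and, for the randomized form, Abbasi-Yadkori et al. (2018). Li et al. (2022) and Krishnamurthy et al. (2023) give instance-dependent guarantees for unregularized contextual bandits. Normalizing the envelope of a family of distributions is Shtarkov's (1987) device from universal coding. Our lower bound uses Assouad's method on $\log N/\log K$ blocks of prompts, as in Agarwal et al. (2012).

## 8 Conclusion

With a general reward class and a finite budget, the difficulty of $f$-divergence regularized RLHF is governed by the secants of $h$ at all scales. When $f'$ is concave, one inverse-rank distribution dominates all the corresponding sampling policies. Preferences can then be collected first and the divergence chosen afterwards, at a logarithmic cost.

## References

- Abbasi-Yadkori, Bartlett, Gabillon, Malek and Valko (2018). Best of both worlds: Stochastic & adversarial best-arm identification. COLT.
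- Agarwal, Dudík, Kale, Langford and Schapire (2012). Contextual bandit learning with predictable rewards. AISTATS.
- Audibert, Bubeck and Munos (2010). Best arm identification in multi-armed bandits. COLT.
- Du, Zhang, Zhu and Zhang (2026). Optimal design for active preference learning with biased LLM judges. arXiv:2609.38860.
- Feng et al. (2025). PILAF: Optimal human preference sampling for reward modeling. ICML.
- Foster and Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML.
- Foster, Kakade, Qian and Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Golowich and Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT.
- Han, Goyal and Ma (2026). Which pairs to compare for LLM post-training? arXiv:2606.19607.
- Ji, Zhao, Zhao, Di and Gu (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
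- Krishnamurthy, Zhan, Athey and Brunskill (2023). Proportional response: Contextual bandits for simple and cumulative regret minimization. NeurIPS.
- Lee, Hong, Jun, Yun and Yun (2026). Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116.
- Li, Ratliff, Nassif, Jamieson and Jain (2022). Instance-optimal PAC algorithms for contextual bandits. NeurIPS.
- Shtarkov (1987). Universal sequential coding of single messages. Problems of Information Transmission.
- Wang, Hong and Wang (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Wu, Shi, Yang and Shen (2026). $f$-divergence regularized RLHF: Two tales of sampling and unified analyses. arXiv:2605.06977.
- H. Zhao et al. (2025a). Logarithmic regret for online KL-regularized reinforcement learning. ICML.
- Q. Zhao et al. (2025b). Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. ICLR 2026.

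## Appendix A: Limitations and Future Directions

- Logarithmic gaps remain, and the lower bound widens the reward range. For reverse KL with $\eta<\log(1/\pi_{\min})$, widening can change the rate by a factor exponential in $\eta$. We do not claim tightness in that regime.
- We bound the final suboptimality gap. The sampling policies need not have small cumulative regret.
- The results are statistical. We do not address efficient aggregation over $\mathcal R$ or the computation of ranks for long responses.

## Appendix B: The Per-prompt Inequality

Fix a prompt. Unstarred quantities refer to an estimate $r\in[0,1]^K$, and starred ones to $r^*$. The function $G$ is computed at $r^*$. Put
$$\Delta_a=u_a^*-u_a\in[-2,2].$$
The vector $\Delta$ differs from $r^*-r$ by a constant.

**Lemma B.1.** *Let $\tau\in[0,1]$. Suppose the nonnegative weights $w$ satisfy $w\ge q_{s,\kappa}$ for all powers of two $s\in[\tau,2]$ and $\kappa\in[\tau,1]$ for which the denominator of (2) is positive. Let $V=\min_y\sum_aw(a)(\Delta_a-y)^2$. Then, for every $\gamma>0$,*
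$$
\mathrm{SubOpt}_f(\pi_r)\le1152\,\gamma V+G(\gamma)+12\tau.
$$

*Proof.* **Step 1: a flow.** Let $P=\{a:\pi_{r^*}(a)>\pi_r(a)\}$ and $Q=\{b:\pi_{r^*}(b)<\pi_r(b)\}$. Choose $\phi\ge0$ on $P\times Q$ with marginals $|\pi_{r^*}-\pi_r|$. By (1) and the monotonicity of $h$,
$$\Delta_a\ge0\ge\Delta_b\qquad(a\in P,\ b\in Q).$$
Since $\pi_r$ is optimal for $r$,
$$
\mathrm{SubOpt}_f(\pi_r)\le\langle\pi_{r^*}-\pi_r,\ r^*-r\rangle=\sum_{a,b}\phi_{ab}(\Delta_a-\Delta_b). \tag{4}
$$

Take any set of pairs with $\Delta_a-\Delta_b\le s$. Let $X$ be its total flow, and let $d_a$ be the part incident to response $a$. Every endpoint has $|\Delta_a|\le s$.

For an endpoint $a\in P$, (1) bounds $\pi_{r^*}(a)-\pi_r(a)$ by each of $U_a(s)$, $D_a^*(s)$ and $\pi_0(a)h(\eta)$. For $b\in Q$, the corresponding bounds are $D_b(s)$, $U_b^*(s)$ and $\pi_0(b)h(\eta)$. In particular, the reversed flow is feasible for $W^*(s)$. Hence
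$$
X\le W^*(s),\qquad d_a\le\min\{X,\nu_a(s)\},\qquad\sum_ad_a=2X. \tag{5}
$$

**Step 2: blocks.** Let $y$ attain the minimum defining $V$, and put $m=\max\{|y|,\sqrt V,\tau\}$. Let $s_0$ be the smaller of $2$ and the least power of two that is at least $4m$. If $m=0$, set $s_0=0$. Then
$$\min\{2,4m\}\le s_0\le8m.$$

The *bottom block* has scale $s_0$ and consists of the pairs with $\Delta_a-\Delta_b\le s_0$. We discard it if $s_0=0$, since it then contributes nothing. For each power of two $s\in(s_0,2]$, the *upper block* of scale $s$ consists of the pairs with $\Delta_a-\Delta_b\in(s/2,s]$.

A block of scale $s$ and flow $X$ contributes at most $sX$ to (4). The blocks with $X\le\tau$ therefore contribute at most $4\tau$ in total.

Call a block *hard* if $S^*(2s)>2\gamma s$. If hard blocks exist, let $\bar s$ be their largest scale. By (5), all blocks of scale at most $\bar s$ together contribute at most
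$$\bar s\,W^*(\bar s)\le2\bar s\,W^*(2\bar s)\le G(\gamma).$$

**Step 3: passing to the true reward.** Consider a block that is not hard and has $X>\tau$. Let $\kappa$ be the power of two in $[X,2X)$, and put $Z=\sum_a\min\{\kappa,\nu_a(s)\}$. By (5), $Z\ge2X>0$, so $w\ge q_{s,\kappa}$.

By Markov's inequality, the responses with $|\Delta_a-y|\le2\sqrt V$ have $q_{s,\kappa}$-mass at least $3/4$. Each has $|\Delta_a|\le\min\{2,3m\}\le s$. Thus
$$[u_a-s,u_a+s]\subset[u_a^*-2s,u_a^*+2s],$$
which gives $\nu_a(s)\le\nu_a^*(2s)$. Also $\kappa\le2W^*(2s)$ by (5). Therefore
$$
\tfrac34Z\le\sum_a\min\{2W^*(2s),\nu_a^*(2s)\}\le2S^*(2s)\le4\gamma s.
$$
Together with (5), this yields
$$
X\le3\gamma s,\qquad d_a\le Zq_{s,\kappa}(a)\le6\gamma s\,w(a). \tag{6}
$$

**Step 4: summing the remaining blocks.** An upper block has $s\ge8m$, so $|y|\le s/8$. Each of its pairs has an endpoint with $s/4<|\Delta_a|\le s$, and hence $|\Delta_a-y|\ge s/8$. By (6),
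$$
sX\le384\,\gamma\sum_{a:\ s/4<|\Delta_a|\le s}w(a)(\Delta_a-y)^2.
$$
Each response occurs in at most two such sums. The upper blocks thus contribute at most $768\gamma V$.

The bottom block has $s\le8m$, and there are three cases.

- If $m=\tau$, then $sX\le8\tau$.
- If $m=\sqrt V$, then $sX\le3\gamma s^2\le192\gamma V$.
- If $m=|y|$, then $\Delta_a\ge0\ge\Delta_b$ shows that each pair has an endpoint at distance at least $|y|\ge s/8$ from $y$. By (6), $sX\le384\gamma V$.

Adding the contributions proves the lemma. ∎

## Appendix C: Proofs of Theorems 3.1 and 4.1

Let $\xi_t=r_t-r^*$ and
$$\mathrm{err}_t=\mathbb E_{x\sim\rho}\,\mathbb E_{a,b\sim\mu_t(\cdot|x)}\big(\xi_t(x,a)-\xi_t(x,b)\big)^2.$$
The next lemma is the standard guarantee for exponential weights.

**Lemma C.1.** *With probability at least $1-\delta$, we have $\sum_{t\le T}\mathrm{err}_t\le71\log(N/\delta)$ for all $T$.*

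*Proof.* The function $\sigma(v)^\alpha$ is concave wherever $\alpha\le e^v$. So $\sigma^{1/e}$ is concave on $[-1,1]$, and
$$e^{-\ell_t(r_t)/e}\ge\sum_rp_t(r)e^{-\ell_t(r)/e}.$$
Put $Y_t=\ell_t(r_t)-\ell_t(r^*)$. Multiplying over $t$ and telescoping gives $\sum_{t\le T}Y_t\le e\log N$.

Given the past, the prompt and the pair, the mean of $e^{-Y_t/2}$ is the Bhattacharyya coefficient of the two label distributions. It is at most $1-\mathrm{TV}^2/2$, and $\mathrm{TV}\ge\sigma'(1)|\xi_t(x,a)-\xi_t(x,b)|$. Since $\sigma'(1)^2/2\ge1/52$, the process
$$\exp\Big(\sum_{t\le T}(\mathrm{err}_t/52-Y_t/2)\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, every partial sum of the $\mathrm{err}_t$ is at most $26e\log N+52\log(1/\delta)$. ∎

**Lemma C.2.** *If $f'$ is concave, then $q_{s,\kappa}(a)\le1/\mathrm{rk}_r(a)$ whenever the denominator of (2) is positive. Moreover, $\sum_a1/\mathrm{rk}_r(a)\le\Lambda$.*

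*Proof.* The strict epigraph of $h$ is $\{(u,z):z>0,\ f'(z)>u\}$, which is convex. Hence $h$ is convex, possibly with infinite values. By (1), $h$ is finite near $\eta(u_a-s)$, and so is continuous there.

Increments of a convex function over intervals of fixed length are nondecreasing. Thus $\nu_a(s)/\pi_0(a)$ is a nondecreasing function of $r(a)$. For $r(b)\ge r(a)$, it follows that
$$
\min\{\kappa,\nu_b(s)\}\ge\min\{1,\pi_0(b)/\pi_0(a)\}\cdot\min\{\kappa,\nu_a(s)\}.
$$
Summing over such $b$ proves the first claim.

For the second, partition the responses into at most $1+\log_2(\pi_{\max}/\pi_{\min})$ bands on which $\pi_0$ varies by a factor of at most two. The $i$-th best response of a band has rank at least $i/2$. Each band therefore contributes at most $2(1+\log K)$. ∎

*Proof of the theorems.* For Algorithm 1, take $w=1/\mathrm{rk}_{r_t}$, $\tau=0$ and $L=\Lambda$. For Algorithm 2, let $w$ be the sum of the $q_{s,\kappa}$ over its grid, let $\tau=T^{-2}$, and let $L=O(\log^2T)$ be the size of the grid.

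In both cases Lemma B.1 applies, $\mu_t\propto w$ and $\sum_aw(a)\le L$. Hence $V\le L\,\mathrm{Var}_{\mu_t}(\Delta)$, and averaging over prompts gives
$$
\mathrm{SubOpt}_f(\pi_{r_t})\le576\,\gamma L\,\mathrm{err}_t+\mathbb E_xG_x(\gamma)+12\tau.
$$
Average over $t$, use the concavity of $J_f$ and Lemma C.1, and take the infimum over $\gamma$. For Algorithm 1, the event in Lemma C.1 does not depend on $(f,\eta)$, so the bound holds for all of them at once. ∎

## Appendix D: Proof of Theorem 5.1

We use Le Cam's inequality in the following form. If nonnegative losses satisfy $L^++L^-\ge b$ for every output, then
$$
\mathbb E_+L^++\mathbb E_-L^-\ge b\,(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)). \tag{7}
$$

**Lemma D.1.** *Fix a prompt and a scale $s$ with $W=W^*(s)>0$, and let $S=S^*(s)$. There are $k\ge S/(24W)$ disjoint nonempty sets of responses, with $k$ a power of two, such that each set $I$ has the following property. For every policy, its suboptimality gaps under $r^*+3s\mathbf 1_I$ and $r^*-3s\mathbf 1_I$ sum to at least $sW/4$.*

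*Proof.* We first find sets $I$ for which mass $W/4$ can move between $I$ and its complement, in one direction, within the capacities $U^*(s),D^*(s)$. Fix a maximum flow.

If $S\le12W$, one set suffices. A uniformly random set receives flow $W/4$ from its complement in expectation, so some set receives at least that much.

Now let $S>12W$. One of $\sum_a\min\{W,U_a^*\}$ and $\sum_a\min\{W,D_a^*\}$ is at least $S/2$. The two cases are symmetric, so assume the first. Greedily form disjoint sets on which $\min\{W,U_a^*\}$ sums to a value in $[W,2W)$. This produces more than $S/(4W)-1/2$ sets. At most one of them supplies more than half of the maximum flow, and we discard it. Every other set can receive $W/2$ from its complement. At least $S/(12W)$ sets remain. Round their number down to a power of two.

For such a set $I$, let $\tilde\pi$ be obtained from $\pi^*=\pi_{r^*}$ by moving mass $W/4$ in this way. Let $J$ be the objective of this prompt under $r^*$. The marginal value $r^*(a)-f'(z)/\eta$ is at least $\lambda_{r^*}-s$ on the added mass and at most $\lambda_{r^*}+s$ on the removed mass. Therefore
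$$J(\tilde\pi)\ge J(\pi^*)-sW/2.$$

Use $\tilde\pi$ for the sign that rewards the move, and $\pi^*$ for the other sign. The two optimal values then sum to at least $2J(\pi^*)-sW/2+3sW/4$. The two values of any single policy $\pi$ sum to $2J(\pi)\le2J(\pi^*)$. ∎

*Proof of Theorem 5.1.* **Construction.** Let $M=2^{\lfloor\log_2K\rfloor}$ and $n=\lfloor\log(N-1)/\log(2M)\rfloor$. Then $1\le n\le\log N$ and $n\ge c\log N/\log K$. Put $E=\mathcal E(n/T)$. It suffices to prove a lower bound of order $E$, and we may assume $E>0$.

Take $\gamma=ET/(2n)$. Definition 2.3 gives $\mathbb E_xG_x(\gamma)\ge E/2$. For each $x$ with $G_x(\gamma)>0$, choose $s_x\le4$ such that
$$S_x(s_x)>\gamma s_x,\qquad g_x:=s_xW_x(s_x)\ge G_x(\gamma)/2.$$
Other prompts have $g_x=0$ and are never perturbed. Let $I_{x,0},\dots,I_{x,k_x-1}$ be the sets from Lemma D.1. Then $k_x$ divides $M$, and
$$s_x^2/k_x\le24g_x/\gamma. \tag{8}$$

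Set $c_0=1/2000$. Since $\mathbb E_xg_x\ge E/4$, there is $p\in(0,1]$ with $p\,\mathbb E_xg_x=c_0E$. Split each $x$ into copies $1,\dots,n$ of probability $p\rho(x)/n$ each, and an unperturbed copy carrying the rest.

For $\omega=(j_i,\zeta_i)_{i\le n}\in([M]\times\{\pm1\})^n$, define $r_\omega$ on copy $i$ of $x$ by
$$r_\omega=r^*+3s_x\zeta_i\,\mathbf 1_{I_{x,\ j_i\bmod k_x}}.$$
These rewards and $r^*$ form a class of size at most $N$ with values in $[-12,13]$.

**Information.** We have $\mathrm{KL}(\mathrm{Ber}(\sigma(u))\|\mathrm{Ber}(\sigma(v)))\le(u-v)^2/8$. A pair of responses meets at most two of the disjoint sets. Averaged over $j_i$, a comparison on copy $i$ of $x$ thus contributes at most $9s_x^2/(4k_x)$.

Let $\mathbb P_{\omega\setminus i}$ be the law with the perturbation on copy $i$ removed. It does not depend on $(j_i,\zeta_i)$. By the chain rule and (8),
$$
\operatorname{avg}_{j_i}\mathrm{KL}(\mathbb P_{\omega\setminus i}\|\mathbb P_{r_\omega})
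\le T\cdot\frac pn\cdot\frac94\cdot\frac{24\,\mathbb E_xg_x}{\gamma}=108c_0.
$$
The same calculation over all copies gives
$$\operatorname{avg}_\omega\mathrm{KL}(\mathbb P_{r^*}\|\mathbb P_{r_\omega})\le108c_0n. \tag{9}$$
By Pinsker's inequality and the triangle inequality, flipping $\zeta_i$ changes the law by at most $2\sqrt{54c_0}\le1/2$ in total variation, on average over $j_i$.

**Loss.** Put $b=c_0E/(4n)$. Let $L_i$ be the contribution of the copies indexed by $i$ to the suboptimality, truncated at $b$. By Lemma D.1, its values under the two signs $\zeta_i$ sum to at least $b$. So (7) gives
$$\operatorname{avg}_\omega\mathbb E_{r_\omega}\sum_iL_i\ge nb/4.$$
By (9), at most a fraction $108c_0\le1/8$ of the $\omega$ have $\mathrm{KL}(\mathbb P_{r^*}\|\mathbb P_{r_\omega})>n$. Since $\sum_iL_i\le nb$, they contribute at most $nb/8$ to this average. Some other $\omega$ therefore has divergence at most $n\le\log N$ and expected suboptimality at least $nb/8=c_0E/32$. ∎

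## Appendix E: Proofs of Propositions 5.2–5.4

*Proof of Proposition 5.2.* With learning rate $e^{-25}$, Lemma C.1 holds with a larger absolute constant. Apply Lemma B.1 to the rewards $(r+12)/25$ and the parameter $25\eta$. In the original units, this gives Theorem 3.1 up to absolute constants, for a rate $\tilde{\mathcal E}$ defined with the cap $h(25\eta)$ and scales $s\le100$. Write $\tilde S$ for the corresponding version of $S$, and let $A'=\max\{A,25\}$.

First, $U_a(4)\ge\pi_0(a)h(\eta)$. This is immediate if $h(\eta)=\infty$. Otherwise $h(0)=1$, and convexity gives $h(3\eta)\ge3h(\eta)-2\ge2h(\eta)$. The claim follows because $u_a\ge-1$ and $\pi_{r^*}(a)\le\pi_0(a)h(\eta)$.

The hypothesis now gives
$$\min\{1,\pi_0(a)h(101\eta)\}\le A\pi_0(a)h(\eta)\le AU_a(4). \tag{10}$$
Also, $D_a$ is concave and nonnegative, so $D_a(100)\le25D_a(4)$. Dividing a feasible flow by $A'$ shows that $W(100)\le A'W(4)$.

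Put $\bar s=\min\{s,4\}$. Using (10), $W\le1$ and $\nu_a(4)=\pi_0(a)h(\eta)$, we get, for $s\le100$,
$$\tilde S(s)\le A'S(\bar s),\qquad sW(s)\le25A'\,\bar s\,W(\bar s).$$
Replacing $\gamma$ by $A'\gamma$ in the definition of $\tilde{\mathcal E}$ yields $\tilde{\mathcal E}\le25A'\mathcal E$. ∎

*Proof of Proposition 5.3.* Let $\pi_0$ be uniform and $\mathcal R=\{(1,1,0,0),(0,0,1,1)\}$. The normalized derivatives $f'$ are $\log z$ and $\log z+2(z-1)$. In both cases $h'(u)\le e^{u+2}$, and $h'(u)\ge1/3$ for $u\ge0$.

Under either estimate, the two better responses have density ratio in $[1,2]$, so $0\le\eta u_a\le3$. The other two have $\eta u_a\le3-\eta$. The derivative policy therefore gives the worse responses mass $O(e^{-\eta})$. So do the tilts $\pi^\pm\propto\pi'e^{\pm r}$ used by that algorithm.

A comparison within $\{1,2\}$ or within $\{3,4\}$ is a fair coin under both rewards. Couple the two runs until the first other comparison. Their total variation distance is $O(Te^{-\eta})$, which is at most $1/2$ for $T\le ce^\eta$.

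The uniform policy on the better responses has divergence at most $2$, so each optimal value is at least $1-2/\eta$. The two values of any one policy sum to at most $1$. Its gaps thus sum to at least $1/2$, and (7) gives the bound $1/8$. The claim for Algorithm 1 follows from Theorem 3.1 and the first bound of Section 6. ∎

*Proof of Proposition 5.4.* For $j\le K/2$, set $r^0(2j-1)=r^0(2j)=3/4-j/K$. Let $t=\frac12\sqrt{K/T}\le1/(2K)$, and take the class $\{r^0\pm t\mathbf 1_{\{2j\}}:j\le K/2\}$.

Under $r^0$, some response $2j$ appears in at most $4T/K$ comparisons in expectation. This $j$ does not depend on $f$. Each of its two perturbations has divergence at most $(4T/K)t^2/8=1/8$ from $\mathbb P_{r^0}$. The two are therefore within total variation $1/2$ of each other.

Put $k=2j-1$ and $f(z)=(z-K/k)_+$. With $\eta=1/2$, a uniform policy on $k$ best responses is optimal by (1). Under $r^0$, the last of these may be either $2j-1$ or $2j$. Hence the gaps of any policy under the two perturbations sum to at least $t/k$. By (7), one of them has expected suboptimality at least $\sqrt{K/T}/(8k)$.

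It remains to bound $\mathcal E$ at that reward. We have $\nu_a\le1/k$ and $D_a\le1/k$. For $s<1$, both vanish unless $|u_a|\le s$, which holds for at most $C(1+Ks)$ responses. Thus $S(s)\le C(1+Ks)/k$ for all $s$, and $W(s)$ obeys the same bound for $s<1$.

Take $\gamma=2C\sqrt T/k$. Since $K\le\sqrt T$, the inequality $S(s)>\gamma s$ forces $s<T^{-1/2}$. It follows that $\mathcal E(1/T)\le4C/(k\sqrt T)$. ∎

## Appendix F: The Rate under Different Divergences

**Any $f$.** Let $m=\min\{K,h(\eta)\}$. Then $S\le m$ and $W\le1$, so $G_x(\gamma)\le m/\gamma$. Optimizing over $\gamma$ gives $\mathcal E(\varepsilon)\le2\sqrt{m\varepsilon}$.

**Strongly convex $f$.** Here $h$ is $1/\alpha$-Lipschitz, so $S(s)\le\sum_a\nu_a(s)\le2\eta s/\alpha$.

**Bounded $h'/h$.** Put $v=\eta\mathcal Cs$ and $p_a=\pi_{r^*}(a)$. Then $\nu_a(s)\le2p_a\sinh v$, so
$$\frac{S(s)}s\le\eta\,\mathcal C\sum_a\frac{\min\{1,2p_a\sinh v\}}v.$$
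For $v\le1$, each summand is at most $3p_a\le3/\max\{1,\log(1/p_a)\}$. For $v\ge1$, it is at most $\min\{1,p_ae^v\}/v$. Since $e^v/v$ increases on $[1,\infty)$, this is at most $1/\max\{1,\log(1/p_a)\}$. This proves (3).

**Reverse KL with uniform $\pi_0$.** Apply (3) with $\log(1/p_a)\ge\eta\,\mathrm{gap}_x(a)$.

**No regularization.** For $f\equiv0$, we have $\lambda_{r^*}=\max_ar^*(a)$, and $\nu_a(s)=0$ unless $\mathrm{gap}_x(a)\le s$. If only one response meets this condition, then $W(s)=0$. If $i\ge2$ responses do, then $S(s)\le i$ and $s\ge\mathrm{gap}_{x,(i)}$. ∎
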